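# Rethinking the Classifier as Mutual Information Estimator: Optimal Rates for Isotropic Gaussian Classes with Bounded Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax classifier trained with cross-entropy provides an estimate of the mutual information between inputs and labels. We determine how far this estimate can be improved in the model on which Qin, Kim and Gedeon tested it: $M$ Gaussian classes with identity covariance in dimension $D$, with $N$ samples drawn in known class proportions. For balanced classes with bounded means, the held-out estimate of the best possible classifier has worst-case bias of order $\min\{1,MD/N\}$. The minimax error over all estimators is of order $\min\{1,\sqrt{MD}/N\}+N^{-1/2}$. Thus, for $D\ge M$ and a small fixed accuracy, the optimal sample size is the square root of the classifier's. We obtain both rates for every label distribution in which no class has a majority. For balanced classes with unrestricted means, accuracy $1/4$ nat takes $M\sqrt D$ samples, up to powers of $\log M$.

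## 1 Introduction

Mutual information (MI) measures how much an input can reveal about its label. Qin, Kim and Gedeon [1] read the cross-entropy objective as a variational lower bound on MI. They introduce a probability-corrected softmax (PC-softmax) for imbalanced labels and argue that the resulting estimator is strongly consistent. They test it on a mixture of isotropic Gaussians, with five classes and at most ten dimensions.

Consistency leaves open how much data is needed when classes and dimensions are numerous. The known limitations of variational estimators in [2, 3] concern large MI, and do not settle the question when MI is bounded. A classifier must learn where the class means lie, which involves $MD$ parameters. MI is a single number, and it may be cheaper to measure.

In this work, we find the exact order of the saving in the Gaussian model of [1]. For two classes, the problem reduces to estimating the distance between two means, where the $\sqrt D$ behaviour is classical [4, 5]. Kong and Valiant [6] found the same behaviour for estimating the performance of the best linear predictor. With many classes, estimating each pairwise distance in this way costs order $M\sqrt D$ samples. The general theory of smooth functionals [7] needs $N$ to exceed the number of parameters. We show that order $\sqrt{MD}$ samples suffice for bounded means when $D\ge M$.

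Our contributions, all for Gaussian classes with identity covariance and known proportions, are the following:

- For bounded means and no majority class, we find the smallest worst-case bias of a held-out classifier estimate, over all architectures and training algorithms.
- Under the same assumptions, we find the minimax error over all estimators. Both results hold for all $M$ and $D$, up to constants depending only on the bound on the means. The optimal estimators use *upper* bounds on MI.
- For balanced classes with unbounded means, we show that the cost depends on an effective number $k$ of distinguishable classes. For $D\ge M$ and accuracy $1/4$, it is $\sqrt{MDk}$ up to powers of $\log k$.

## 2 Preliminaries

In this section, we describe the model and define the two errors that we compare.

### 2.1 Notation

The label $Y\in\{1,\dots,M\}$ has a known distribution $\pi_1\ge\dots\ge\pi_M>0$, with $M\ge2$. Given $Y=y$, the input is $X\sim\mathcal N(\mu_y,\mathrm{Id}_D)$. The means $\mu_y$ are unknown. The target is $I=I(X;Y)$, in nats.

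As in the experiments of [1], class sizes are fixed. We observe $N_y=N\pi_y$ independent inputs from class $y$. We assume that each $N_y$ is a positive even integer, so that the data can be halved.

We write $p_y(x)=\Pr(Y=y\mid X=x)$ for the posterior and $\tau_m=\sum_{y>m}\pi_y$ for the tail mass. The means are *$r$-bounded* if $|\mu_y|^2\le r$ for all $y$, where $r>0$. The notation $\asymp$ denotes equality up to factors depending only on $r$.

### 2.2 The Variational Bound of a Classifier

For logits $g:\mathbb R^D\to\mathbb R^M$, the PC-softmax objective is

$$
J(g)=\mathbb E\Big[g(X)_Y-\log\sum_y\pi_ye^{g(X)_y}\Big]=I-\mathbb E\,\mathrm{KL}\big(p(X)\,\|\,q(X)\big), \tag{1}
$$

where $q_y\propto\pi_ye^{g_y}$. Suppose that $\hat g$ is trained on the $N$ samples and the objective is evaluated on held-out data. The estimate then has downward bias $\mathbb E[I-J(\hat g)]$, however large the held-out set is. We define

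$$
R_{\rm clf}=\inf_{\hat g}\sup_\mu\mathbb E[I-J(\hat g)],\qquad R_{\rm opt}=\inf_{\hat I}\sup_\mu\mathbb E|\hat I-I|.
$$

The suprema are over $r$-bounded means. The infima are over all training algorithms and all estimators, respectively.

Evaluating the classifier on its own training data also fails in high dimension. If $N\le D$, the inputs are almost surely linearly independent. The supremum of the training objective over linear logits is then $H(Y)$, whatever the value of $I$.

## 3 Classifiers versus Optimal MI Estimators

In this section, we state the two rates, first for balanced and then for imbalanced data. Complete proofs are in the appendix.

### 3.1 Rates with a Balanced Dataset

**Theorem 1.** *For uniform labels and $r$-bounded means,*

$$
R_{\rm clf}\asymp\min\Big\{1,\frac{MD}N\Big\},\qquad R_{\rm opt}\asymp\min\Big\{1,\frac{\sqrt{MD}}N\Big\}+\frac1{\sqrt N}.
$$

*Proof sketch.* Fix half of the means at zero. A classifier with a small gap in (1) then determines the other means in squared error, which costs $MD/N$.

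For the upper bound on $R_{\rm opt}$, we fit a variational upper bound on half of the data and evaluate it without bias on the other half. Its gap is controlled by a weak distance, which can be small even when the means cannot be located. For the lower bound, we hide means with random signs in the noise. ∎

For a sufficiently small accuracy $\varepsilon$, a classifier therefore needs order $MD/\varepsilon$ training samples. When $D\ge M$, the optimal sample size is of order $\sqrt{MD}/\varepsilon+1/\varepsilon^2$.

### 3.2 Rates with an Imbalanced Dataset

With imbalanced labels, it can pay to ignore rare classes. The next theorem shows that this is the only adjustment to the rates.

**Theorem 2.** *For every label distribution with $\pi_1\le1/2$ and $r$-bounded means,*

$$
R_{\rm clf}\asymp\min_{0\le m\le M}\Big\{\frac{mD}N+\tau_m\Big\},\qquad
R_{\rm opt}\asymp\min_{0\le m\le M}\Big\{\frac{\sqrt{mD}}N+\tau_m\Big\}+\frac1{\sqrt N}.
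$$

## 4 Estimating Mutual Information from Above

In this section, we construct estimators that attain $R_{\rm opt}$. Fix $m$ and treat the means of the classes $y>m$ as zero. Split every remaining class in half. Let $\bar X_y$ and $\bar X'_y$ be the two sample means, each with covariance $\sigma_y^2\mathrm{Id}$, where $\sigma_y^2=2/N_y\le1$.

### 4.1 The Tangent Estimator: $m\le D$

MI depends on the means only through their Gram matrix $G_{yz}=\langle\mu_y,\mu_z\rangle$. Write it as $\mathcal I(G)$. This defines $\mathcal I$ on all positive semidefinite $M\times M$ matrices, since any such matrix is the Gram matrix of means in $\mathbb R^M$.

The matrix $\nu(G)=\mathbb E[p(X)p(X)^\top]$ is the joint law of two independent draws from the posterior. Both of its marginals are $\pi$. For symmetric $A$, define

$$
S_\nu(A)=\frac12\Big(\sum_y\pi_yA_{yy}-\sum_{y,z}\nu_{yz}A_{yz}\Big)=\frac14\sum_{y,z}\nu_{yz}(A_{yy}+A_{zz}-2A_{yz}),
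$$

$$
U_{G'}(A)=\mathcal I(G')+S_{\nu(G')}(A-G').
$$

The function $\mathcal I$ is known to be concave, and $U_{G'}$ is its tangent plane at $G'$ [8–10]. Thus $U_{G'}(G)$ is an upper bound on MI. Because it is affine in $G$, it can be estimated without bias.

Set $\tilde G_{yz}=\langle\bar X_y,\bar X_z\rangle-D\sigma_y^2\mathbf 1_{y=z}$ for $y,z\le m$, and set the other entries to zero. Define $\tilde G'$ in the same way from the second half. Let $\hat G$ be the projection of $\tilde G$, in the norm $\|A\|_\pi^2=\sum_{y,z}\pi_y\pi_zA_{yz}^2$, onto

$$
\{A\succeq0:\ A_{yy}\le r\text{ for all }y,\ \ A_{yy}=0\text{ for }y>m\}.
$$

The estimator is

$$
\hat I_{\rm tan}=U_{\hat G}(\tilde G').
$$

### 4.2 The Marginal Estimator: $m>D$

When classes outnumber dimensions, we fit the distribution of the means, $P=\sum_y\pi_y\delta_{\mu_y}$. Put $L_u(x)=e^{\langle u,x\rangle-|u|^2/2}$ and $L_Q=\int L_u\,Q(du)$. With $\phi$ the standard normal density, the density of $X$ is $L_P\phi$. For every probability measure $Q$, the usual variational upper bound [11] reads

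$$
\frac12\sum_y\pi_y|\mu_y|^2-\mathbb E\log L_Q(X)=I+\mathrm{KL}(L_P\phi\,\|\,L_Q\phi). \tag{2}
$$

We fit $Q$ by least squares with the kernel $K(u,v)=e^{2\langle u,v\rangle}$, writing $\|Q\|_K^2=\iint K\,dQ\,dQ$. Let $T=\frac12\log(m/D)$. Let $\psi$ equal the exponential up to the point $2r+T$, and continue it by its second-order Taylor polynomial at that point. Define

$$
\hat F(u)=\sum_{y\le m}\pi_y\,\psi\big(2\langle u,\bar X_y\rangle-2\sigma_y^2|u|^2\big)+\tau_m .
$$

Let $\hat P$ minimise $\|Q\|_K^2-2\int\hat F\,dQ$ over probability measures on the ball $\{|u|^2\le r\}$.

The estimator $\hat I_{\rm mar}$ evaluates the left side of (2) at $Q=\hat P$ on the second half. For $y\le m$, it replaces $|\mu_y|^2$ by $|\bar X'_y|^2-D\sigma_y^2$, and the class expectation of $\log L_{\hat P}$ by its sample average. For $y>m$, it uses the exact values at $\mu_y=0$.

## 5 Impact of Class Separation

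The constants in our upper bounds grow with $r$. In this section, we show that well-separated classes do increase the cost of estimation.

Take uniform labels and put $\kappa=M\,\mathbb E|p(X)|^2$. This is one plus the $\chi^2$-information. It lies between $1$ and $M$, and it approaches $k$ when the means coincide in $k$ distant clusters. Given a bound $\kappa\le k$, we form $\tilde G$ from the full-sample class means and use

$$
\hat I_k=\inf\{U_{G'}(\tilde G):\ G'\succeq0,\ \kappa(G')\le k\}.
$$

**Theorem 3.** *There are absolute constants $c,C,k_0>0$ with the following properties. Let the labels be uniform, let $k_0\le k\le M$, and put $\Lambda=\log M/\log(2M/k)$.*

*(a) For all means with $\kappa\le k$, with probability at least $0.9$,*

$$
|\hat I_k-I|\le C\Big(\frac{\sqrt{MDk\log k}}N+\sqrt{\frac MN}\,\log k\Big).
$$

*(b) If $N\le c\sqrt{MDk}/\Lambda^{5/2}$, then every estimator errs by more than $1/4$ with probability at least $0.4$, for some means with $\kappa\le k$.*

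Since $\Lambda=1+\log(k/2)/\log(2M/k)$, we have $1\le\Lambda\le\log_2k$. For $D\ge M$, the sample size for accuracy $1/4$ is therefore $\sqrt{MDk}$ up to powers of $\log k$. If also $k\le M^{0.99}$, the bounds differ by a factor $O(\sqrt{\log k})$.

The case $k=M$ places no restriction on the means. It gives $M\sqrt D$ up to powers of $\log M$, for every $D$.

## 6 Conclusion

In the Gaussian model of [1] with balanced labels, bounded means and $D\ge M$, a classifier uses quadratically more data than MI estimation requires at a small fixed accuracy. No larger saving is possible.

Earlier work on entropy under Gaussian convolution [12] gives an $N^{-1/2}$ rate with a factor exponential in $D$, without a dimension-free bound on the means. Our proofs draw on several established ideas. The derivatives of MI come from [8–10]. Correcting a pilot estimate by a linear term is standard in functional estimation [13], as is the trace-norm argument of Lemma 4 in matrix estimation [14]. The lower bounds use Assouad's method, random-sign priors [5] and moment matching [15, 16].

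The results assume a known isotropic covariance and known class proportions. Theorem 3 leaves a logarithmic gap, and we do not know whether its estimator can be computed efficiently.

# Supplementary Materials

## A Proofs

In this section, we prove Theorems 1–3. The positive constants $c,C$ may change from line to line. They depend only on $r$ in Lemmas 1–5 and are absolute elsewhere.

We write $\mathbb E_0$ for expectation under $X\sim\phi$, and abbreviate $L_y=L_{\mu_y}$ and $L=L_P$. Thus $p_y=\pi_yL_y/L$. The squared Hellinger distance $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is at most $\mathrm{KL}(p\|q)$.

We use two standard facts about an $m\times D$ matrix $\Xi$ of independent standard normals [17, Theorems 4.6.1 and 9.1.1]. For bounded $\mathcal T\subset\mathbb R^m$ and a standard normal vector $\zeta$,

$$
\mathbb E\|\Xi\Xi^\top-D\,\mathrm{Id}\|_{\rm op}\le C(\sqrt{mD}+m), \tag{3}
$$

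$$
\mathbb E\sup_{x\in\mathcal T}\big||\Xi^\top x|-\sqrt D|x|\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|\langle\zeta,x\rangle|. \tag{4}
$$

### A.1 Curvature of Mutual Information

**Lemma 1.** *Let $G_0,G_1\succeq0$, $\Delta=G_1-G_0$ and $G_t=G_0+t\Delta$. Then $\mathcal I(G_t)$ is concave on $[0,1]$, with derivative $S_{\nu(G_t)}(\Delta)$. If both matrices have diagonal entries at most $r$, then*

$$
0\le U_{G_0}(G_1)-\mathcal I(G_1)\le\tfrac14e^{4r}\|\Delta\|_\pi^2 .
$$

*Proof.* We rederive the derivative formulas of [8–10] in our notation. Put $w_y=\pi_yL_y$. Under $\mathbb E_0$, the vector $(\log L_y)_y$ is normal with mean $-\frac12\operatorname{diag}G_t$ and covariance $G_t$.

For a function $\Psi$ on the simplex, let $\tilde\Psi(w)=\|w\|_1\Psi(w/\|w\|_1)$. Then $\mathbb E\Psi(p)=\mathbb E_0\tilde\Psi(w)$, and Gaussian interpolation gives

$$
\frac d{dt}\mathbb E\Psi(p)=\frac12\sum_{y,z}\Delta_{yz}\,\mathbb E_0[w_yw_z\partial_y\partial_z\tilde\Psi(w)].
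$$

We apply this to two functions. Both grow at most exponentially in $\log w$, together with their derivatives, which justifies the formula. Put $\Sigma=\operatorname{diag}(p)-pp^\top$.

For $\Psi(p)=\mathrm{KL}(p\|\pi)$, the expression in brackets is $L\Sigma_{yz}$. This gives the first derivative. For $\Psi(p)=p^\top\Delta p$, it is $2L(\Sigma\Delta\Sigma)_{yz}$. Hence

$$
\frac{d^2}{dt^2}\mathcal I(G_t)=-\tfrac12\mathbb E\operatorname{tr}(\Sigma\Delta\Sigma\Delta).
$$

Since $0\preceq\Sigma\preceq\operatorname{diag}(p)$, the expected trace lies between $0$ and $\sum_{y,z}\nu_{yz}\Delta_{yz}^2$.

A Gaussian integral gives

$$
\mathbb E_0[L_uL_v/L_x]=e^{\langle u-x,v-x\rangle}. \tag{5}
$$

By Jensen's inequality, $1/L\le\sum_j\pi_j/L_j$. For $r$-bounded means, it follows that

$$
\nu_{yz}=\pi_y\pi_z\mathbb E_0[L_yL_z/L]\le e^{4r}\pi_y\pi_z .
$$

Taylor's formula completes the proof. ∎

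### A.2 Classifiers and the Minimax Lower Bound

Assume $\pi_1\le1/2$ and put $r_0=\min\{r,1\}$. For every $\lambda>0$,

$$
\sum_{y\text{ even}}\min\{\pi_y,\lambda\}\ge\frac14\sum_y\min\{\pi_y,\lambda\}. \tag{6}
$$

Indeed, each odd term after the first is at most its predecessor. The first is at most $\min\{1/2,\lambda\}$, and hence at most the sum of the others. The even labels have total mass in $[1/4,1/2]$. In the lower bounds of this subsection, all odd labels have mean zero.

**Lemma 2.** $R_{\rm clf}\asymp\sum_y\min\{\pi_y,D/N\}$.

*Proof.* For the upper bound, let $\hat\mu_y$ be the class mean if $\pi_y\ge D/N$, and zero otherwise. Use the logits $\log L_{\hat\mu_y}$. By the chain rule, the gap in (1) is at most the divergence between the true and fitted joint laws. This is $\frac12\sum_y\pi_y|\hat\mu_y-\mu_y|^2$, whose expectation is at most $C\sum_y\min\{\pi_y,D/N\}$.

For the lower bound, let $\mu_y$ range over $\{\pm\alpha_y\}^D$ for even $y$, where $\alpha_y^2=\min\{r_0/D,1/N_y\}$. Write $\mathcal L(q,\mu)$ for the gap in (1). For two such configurations we have $L,L'\ge1/2$, so every $q$ satisfies

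$$
\mathcal L(q,\mu)+\mathcal L(q,\mu')\ge\tfrac14\mathbb E_0h^2(p,p').
$$

The odd labels give $(L^{-1/2}-L'^{-1/2})^2\le2h^2(p,p')$. Moreover,

$$
\frac{\sqrt{L_y}-\sqrt{L'_y}}{\sqrt L}=\Big(\sqrt{L_y/L}-\sqrt{L'_y/L'}\Big)+\sqrt{L'_y}\,\big(L'^{-1/2}-L^{-1/2}\big).
$$

Squaring and summing with weights $\pi_y$, we obtain

$$
\sum_y\pi_y\big(\sqrt{L_y}-\sqrt{L'_y}\big)^2\le L(2+4L')h^2(p,p')\le8LL'h^2(p,p').
$$

Since $\mathbb E_0LL'\le e$, the Cauchy–Schwarz inequality gives

$$
\mathbb E_0h^2(p,p')\ge\frac1{8e}\sum_y\pi_y\Big(\mathbb E_0\big|\sqrt{L_y}-\sqrt{L'_y}\big|\Big)^2.
$$

For a unit vector $v$, we have $\mathbb E_0[\sqrt{L_y}\,e^{i\langle v,X\rangle}]=e^{-|\mu_y|^2/8-1/2+i\langle v,\mu_y\rangle/2}$. Take $v$ parallel to $\mu_y-\mu'_y$ and use $|\mu_y|=|\mu'_y|\le1$. This gives

$$
\mathbb E_0\big|\sqrt{L_y}-\sqrt{L'_y}\big|\ge2e^{-5/8}\sin(|\mu_y-\mu_y'|/4)\ge c|\mu_y-\mu'_y|.
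$$

Therefore $\mathcal L(q,\mu)+\mathcal L(q,\mu')\ge c\sum_y\pi_y|\mu_y-\mu'_y|^2$.

Given a trained $\hat q$, let $\hat\mu$ minimise $\mathcal L(\hat q,\cdot)$ over these configurations. Then $2\mathcal L(\hat q,\mu)\ge c\sum_y\pi_y|\hat\mu_y-\mu_y|^2$. Draw the signs uniformly. Since $N_y\alpha_y^2\le1$, any rule gets each sign wrong with probability at least $\Pr(\mathcal N(0,1)>1)$. Hence $\mathbb E\mathcal L(\hat q,\mu)\ge c\sum_{y\text{ even}}\pi_yD\alpha_y^2$, and (6) finishes the proof. ∎

**Lemma 3.** $R_{\rm opt}\ge c\big(\min_m\{\sqrt{mD}/N+\tau_m\}+N^{-1/2}\big)$.

*Proof.* First give every even label the mean $\sqrt t\,e_1$, with $t\in[r/2,r]$. By Lemma 1,

$$
\frac{dI}{dt}=\tfrac12\mathbb E\operatorname{Var}(\mathbf 1_{Y\text{ even}}\mid X).
$$

This is a positive continuous function of $t$ and the even mass, so it is at least $c$ by compactness. Two values of $t$ at distance $c/\sqrt N$ give data laws with divergence at most $1/2$. Le Cam's two-point bound yields $R_{\rm opt}\ge c/\sqrt N$.

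Next put $b_y=\min\{\pi_y,\lambda\}$, with $\lambda$ chosen so that $\sum_yb_y^2=D/N^2$. If no such $\lambda$ exists, take $\lambda=1$. Let $b=\sum_yb_y$ and $m=\#\{y:\pi_y>\lambda\}$, so that $b=m\lambda+\tau_m$. Either $m=0$, or $D/N^2\le\lambda b$. In both cases,

$$
\sqrt{mD}/N+\tau_m\le2b.
$$

Compare $\mu=0$, for which $I=0$, with the prior under which the coordinates of $\mu_y$, for even $y$, are independent uniform signs times $\sqrt{r_0b_y/(\pi_yD)}$. The data laws satisfy

$$
1+\chi^2=\prod_{y\text{ even}}\cosh(Nr_0b_y/D)^D\le e^{1/2},
$$

so their total variation distance is below $1/2$.

The odd mass is at least the even mass. Hence every configuration in the prior satisfies

$$
I\ge\sum_{y\text{ even}}\pi_y\big[h^2(L_y\phi,L\phi)+h^2(\phi,L\phi)\big]\ge\sum_{y\text{ even}}\pi_y\big(1-e^{-|\mu_y|^2/8}\big)\ge cb,
$$

where the last step uses (6). Le Cam's bound gives $R_{\rm opt}\ge cb$. ∎

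### A.3 The Two Estimators

Setting $\mu_y=0$ for $y>m$ changes a squared distance by at most $4r$, and only for pairs with an index above $m$. Such pairs have $\nu$-mass at most $2\tau_m$. By the derivative formula of Lemma 1, MI changes by at most $2r\tau_m$.

Neither estimator reads the data of the classes $y>m$. In Lemmas 4 and 5 we may therefore assume that these means are zero.

**Lemma 4.** *If $m\le D$, then $\mathbb E|\hat I_{\rm tan}-I|\le C(\sqrt{mD}/N+N^{-1/2})$.*

*Proof.* Write $A^\pi_{yz}=\sqrt{\pi_y\pi_z}A_{yz}$. Let $B$ have rows $\sqrt{\pi_y}\mu_y$ for $y\le m$, so that $\|B\|_F^2\le r$. On the leading $m\times m$ block, $(\tilde G-G)^\pi=E_1+E_2$, where

$$
E_1=\sqrt{2/N}\,(B\Xi^\top+\Xi B^\top),\qquad E_2=(2/N)(\Xi\Xi^\top-D\,\mathrm{Id}).
$$

The matrix $(\hat G-G)^\pi$ has trace norm at most $2r$. Since $\hat G$ is a projection onto a convex set containing $G$,

$$
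\|\hat G-G\|_\pi^2\le\langle E_1+E_2,(\hat G-G)^\pi\rangle\le\|E_1\|_F\|\hat G-G\|_\pi+2r\|E_2\|_{\rm op}.
$$

Thus $\|\hat G-G\|_\pi^2\le\|E_1\|_F^2+4r\|E_2\|_{\rm op}$. We have $\mathbb E\|E_1\|_F^2\le8mr/N$. By (3) and Lemma 1,

$$
\mathbb E|U_{\hat G}(G)-I|\le C\sqrt{mD}/N.
$$

Now condition on the first half, and put $\nu=\nu(\hat G)$. The matrix with entries $\nu_{yz}/\sqrt{\pi_y\pi_z}$ lies between $0$ and $\mathrm{Id}$, because $\mathbb E(\sum_yp_yx_y/\sqrt{\pi_y})^2\le|x|^2$ by Jensen's inequality. Consequently,

$$
\hat I_{\rm tan}-U_{\hat G}(G)=\langle\Gamma,E'_1+E'_2\rangle
$$

for a fixed symmetric $m\times m$ matrix with $\|\Gamma\|_{\rm op}\le1/2$. Here $E'_1,E'_2$ come from the second half. The two terms are centred, with variances $8\|\Gamma B\|_F^2/N\le2r/N$ and $8D\|\Gamma\|_F^2/N^2\le2mD/N^2$. ∎

**Lemma 5.** *If $m>D$, then $\mathbb E|\hat I_{\rm mar}-I|\le C(\sqrt{mD}/N+N^{-1/2})$.*

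*Proof.* **Evaluation error.** Given the first half, $\hat I_{\rm mar}$ is unbiased for (2) at $Q=\hat P$. The function $\log L_{\hat P}$ is $\sqrt r$-Lipschitz. By the Gaussian Poincaré inequality, its weighted sample average has variance at most $2r/N$. The estimate of the quadratic term has variance at most $2r/N+2mD/N^2$. It remains to bound the divergence in (2).

**Reduction to the kernel norm.** The function $e^{-\langle x,\cdot\rangle}$ has squared norm $e^{|x|^2}$ in the reproducing kernel Hilbert space of $e^{\langle u,v\rangle}$. So $e^{|x|^2+\langle u,v\rangle}-e^{-\langle x,u\rangle-\langle x,v\rangle}$ is a positive semidefinite kernel in $(u,v)$. Multiplying by the kernel $e^{|x|^2+\langle u,v\rangle}$ shows that $e^{2|x|^2}K(u,v)-e^{\langle u-x,v-x\rangle}$ is also positive semidefinite. By Jensen's inequality and (5),

$$
\mathrm{KL}(L_P\phi\|L_{\hat P}\phi)\le\mathbb E_0\frac{(L_P-L_{\hat P})^2}{L_{\hat P}}\le\int\mathbb E_0\frac{(L_P-L_{\hat P})^2}{L_x}\hat P(dx)\le e^{2r}\|P-\hat P\|_K^2. \tag{7}
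$$

**Decomposition of the fitting error.** Write $\bar X_y=\mu_y+\sigma_y\xi_y$ and $F(u)=\int K(u,v)P(dv)$. Put

$$
\theta=2u,\qquad a_y=\langle\theta,\mu_y\rangle,\qquad b_y=\sigma_y\langle\theta,\xi_y\rangle,\qquad z_y=b_y-\sigma_y^2|\theta|^2/2 .
$$

Then $|a_y|\le2r$ and $\hat F-F=F_1+F_2$, where

$$
F_1=\sum_{y\le m}\pi_ye^{a_y}b_y,\qquad F_2=\frac2N\sum_{y\le m}R_y,\qquad R_y=\frac{\psi(a_y+z_y)-e^{a_y}-e^{a_y}b_y}{\sigma_y^2}.
$$

Let $\|\cdot\|_{\mathcal H}$ be the reproducing kernel norm for $K$. The definition of $\hat P$ gives $\|\hat P-P\|_K^2\le2\int(\hat F-F)\,d(\hat P-P)$, and therefore

$$
\|\hat P-P\|_K^2\le4\|F_1\|_{\mathcal H}^2+8\sup_{|u|^2\le r}|F_2(u)|. \tag{8}
$$

Since $e^{a_y}b_y=\sigma_y\langle\xi_y,\nabla_vK(u,\mu_y)\rangle$, independence gives

$$
\mathbb E\|F_1\|_{\mathcal H}^2=\sum_{y\le m}\pi_y^2\sigma_y^2(2D+4|\mu_y|^2)e^{2|\mu_y|^2}\le CD/N\le C\sqrt{mD}/N.
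$$

**The remainder.** We drop the index $y$. We have $\mathbb Ee^{a+z}=e^a$ and

$$
0\le e^{a+z}-\psi(a+z)\le e^{2r+z}z^2\mathbf 1_{z>T}\le e^{2r-T}e^{2z}z^2 .
$$

As $\mathbb E[e^{2z}z^2]\le C\sigma^2$, it follows that $|\mathbb ER|\le Ce^{-T}$.

Let a dot denote differentiation in $\theta$ along a unit vector $v$. Then

$$
\sigma^2\dot R=\dot a\,[\psi'(a+z)-e^a-e^az]+\dot z\,[\psi'(a+z)-e^a]+e^a[\dot a(z-b)+\dot z-\dot b].
$$

Between $a$ and $a+z$, both $\psi''$ and its Lipschitz constant are at most $e^{2r}W$, where $W=e^{\min\{|z|,T\}}$. The last bracket is $O(\sigma^2)$. Hence

$$
|\dot R|\le CW(1+\langle\theta,\xi\rangle^2+\langle v,\xi\rangle^2).
$$

For integers $j\ge2$, we have $W^j\le e^{(j-2)T}e^{2|z|}$. Integrating along a segment and applying the Cauchy–Schwarz inequality gives

$$
\mathbb E|R(\theta)-R(\theta')|^j\le j!\,(C|\theta-\theta'|)^je^{(j-2)T}.
$$

This is Bernstein's moment condition. By [18, Theorem 2.10 and Corollary 2.6], the largest in absolute value of $\mathsf n$ increments of $\sum_y(R_y-\mathbb ER_y)$, each over distance at most $\delta$, has expectation at most

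$$
C\delta\big(\sqrt{m\log2\mathsf n}+e^T\log2\mathsf n\big).
$$

Chain from $\theta=0$, where $R_y=0$, along $2^{-j}$-nets of the ball. Their log-cardinalities are at most $CjD$. Summing over $j$ and adding the means gives

$$
\mathbb E\sup|F_2|\le\frac CN\big(\sqrt{mD}+e^TD+me^{-T}\big)\le\frac{C\sqrt{mD}}N,
$$

because $e^T=\sqrt{m/D}$. Substitution in (8) and (7) completes the proof. ∎

We now combine the lemmas.

*Proof of Theorems 1 and 2.* We have $\sum_y\min\{\pi_y,D/N\}=\min_m\{mD/N+\tau_m\}$, so Lemma 2 gives $R_{\rm clf}$. Lemma 3 gives the lower bound on $R_{\rm opt}$. For the upper bound, choose the minimising $m$, apply Lemma 4 or Lemma 5, and add the truncation error $2r\tau_m$. This proves Theorem 2.

For uniform labels, both expressions are concave in $m$. Their minima occur at $m=0$ or $m=M$, which gives Theorem 1. ∎

### A.4 Unbounded Means

The labels are now uniform, and we write $n=N/M$.

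*Proof of Theorem 3(a).* Write the class means as $\mu_y+\xi_y/\sqrt n$. Then $\tilde G-G=E_1+E_2$, where

$$
(E_1)_{yz}=\frac{\langle\mu_y,\xi_z\rangle+\langle\xi_y,\mu_z\rangle}{\sqrt n},\qquad E_2=\frac{\Xi\Xi^\top-D\,\mathrm{Id}}n .
$$

We bound $S_\nu(E_1)$ and $S_\nu(E_2)$ simultaneously for all $\nu=\nu(G')$ with $\kappa(G')\le k$. By data processing and Jensen's inequality, every such $\nu$ satisfies

$$
\mathrm{KL}(\nu\|\pi\otimes\pi)\le\mathcal I(G')\le\log k .
$$

**The linear term.** Write $\langle\mu_y-\mu_z,\xi_y-\xi_z\rangle=\sqrt2|\mu_y-\mu_z|\zeta_{yz}$. Each $\zeta_{yz}$ is standard normal, or is set to zero if $\mu_y=\mu_z$. The Gibbs variational inequality gives

$$
\sum_{y,z}\nu_{yz}\zeta_{yz}^2\le4\log k+4\log\Big(M^{-2}\sum_{y,z}e^{\zeta_{yz}^2/4}\Big).
$$

By Markov's inequality, the right side is at most $C\log k$ with probability $0.97$. On that event, with $\eta=n^{-1/2}$,

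$$
|S_\nu(E_1)|\le C\sqrt{S_\nu(G)\log k/n}\le\eta S_\nu(G)+C\eta\log k .
$$

**The quadratic term.** Let $\mathcal T$ be the unit ball of the norm $\|x\|_*=\|x\|_1+\sqrt{M/k}\,|x|$. For $x\in\mathcal T$ and $\lambda=\sqrt{2\log k}$,

$$
|\langle\zeta,x\rangle|\le\lambda+\sqrt{k/M}\,\Big(\sum_y(|\zeta_y|-\lambda)_+^2\Big)^{1/2}.
$$

Since $\mathbb E(|\zeta_y|-\lambda)_+^2\le e^{-\lambda^2/2}=1/k$, the right side has expectation at most $\lambda+1$. So the supremum $V$ on the left of (4) is at most $C\sqrt{\log k}$ with probability $0.97$.

The posterior $p'$ associated with $G'$ satisfies $\mathbb E|p'|^2\le k/M$ and $\mathbb E\|p'\|_*^2\le4$. Averaging over $p'$ with $\Xi$ fixed gives

$$
\mathbb E_{p'}\big||\Xi^\top p'|^2-D|p'|^2\big|\le4V\sqrt{Dk/M}+4V^2 .
$$

Also, $\big|\|\Xi\|_F^2/M-D\big|\le C\sqrt{D/M}$ with probability $0.97$. On the three events together, for all admissible $\nu$,

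$$
|S_\nu(\tilde G-G)|\le\eta S_\nu(G)+\delta,\qquad\delta=C\Big(\frac{\sqrt{MDk\log k}}N+\eta\log k\Big).
$$

**Conclusion.** By concavity and $\mathcal I(0)=0$, every admissible $G'$ satisfies

$$
U_{G'}(\tilde G)\ge U_{G'}((1-\eta)G)-\delta\ge\mathcal I((1-\eta)G)-\delta\ge(1-\eta)I-\delta .
$$

Conversely, $U_G(0)\ge0$ gives $S_{\nu(G)}(G)\le I$. Hence $U_G(\tilde G)\le(1+\eta)I+\delta$. Since $I\le\log k$, the claim follows. ∎

*Proof of Theorem 3(b).* **The priors.** Let $\ell$ be the least odd integer with $\ell\ge4\Lambda+2$. Then $\ell\le8\Lambda\le8\log_2k$. Take $k_0$ large enough that $k\ge40\ell$. Divide the labels into $q=\lfloor k/(40\ell)\rfloor$ groups of sizes $s$ or $s+1$, where $s=\lfloor M/q\rfloor$. Then

$$
20\ell M/k\le s\le80\ell M/k .
$$

For a label $y$ in group $j$, set

$$
\mu_y=x_j+a\,v_y\theta_j .
$$

Here $a$ is a large absolute constant, and the centres $x_j$ are fixed and far apart. The directions $\theta_j$ are independent and uniform on $\{\pm D^{-1/2}\}^D$. The $v_y$ are independent sums of $\ell$ signs. Under prior 0 the signs are uniform. Under prior 1 they are conditioned to have product $+1$.

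Any $\ell-1$ of these signs are independent and uniform under both priors. So the two laws of $v_y$ have mean zero and share all moments of order below $\ell$.

There are at most $q(\ell+1)\le k$ distinct means. Each cluster $\mathcal C$ of labels with a common mean contributes $\mathbb E[p(\mathcal C)^2]/\pi(\mathcal C)\le1$ to $\kappa$. Thus $\kappa\le k$ under both priors.

**The information differs.** For a fixed configuration, $I=H(\mu_Y)-H(\mu_Y\mid X)$. The conditional entropy of the group tends to zero as the centres separate. Within a group, rounding the projection on $\theta_j$ recovers $v_Y$ up to an error determined by the nearest integer to a $\mathcal N(0,1/(4a^2))$ variable. The entropy of that integer tends to zero as $a$ grows. We can therefore ensure $H(\mu_Y\mid X)\le0.05$ for all configurations.

Let $H_0,H_1$ be the entropies of the two laws of $v_y$. The sum of the signs determines their product, and negating all signs exchanges the two values of the product. Hence $H_1=H_0-\log2$.

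The entropy $H(\mu_Y)$ is the entropy of the group plus the weighted average of the empirical entropies of the $v_y$ within groups. Under prior $i$, each empirical entropy has expectation in $[H_i-\ell/s,H_i]$. Indeed, its bias is the expected divergence of the empirical law from the true law, which is at most the expected $\chi^2$-divergence. Here $\ell/s\le0.05$.

Changing one $v_y$ changes $H(\mu_Y)$ by at most $2\log M/M$. By the Efron–Stein inequality, for large $k_0$ it is within $0.02$ of its mean with probability $0.95$. Outside events of probability $0.05$ each, the values of $I$ under the two priors are thus separated by at least $\log2-0.14>1/2$.

**The data laws are close.** Consider one group, of size $s'\in[s,2s]$, and put $u_y=v_y/\ell\in[-1,1]$. After centring and scaling, its sufficient statistics are $\sqrt n\,a\ell u_y\theta+\xi_y$. Let $f_0,f_1$ be their joint densities under the two priors.

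Let $\theta'$ be an independent copy of $\theta$, and put $t=na^2\ell^2\langle\theta,\theta'\rangle$. Expanding $e^{t\langle u,u'\rangle}$ over multi-indices $\alpha$ gives

$$
\int\frac{(f_0-f_1)^2}\phi=\mathbb E\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\,d_\alpha^2,
$$

where $d_\alpha$ is the difference between the two expectations of $u^\alpha$. We have $|d_\alpha|\le2$. Moreover, $d_\alpha=0$ if some $\alpha_y=1$, or if all $\alpha_y<\ell$.

Put $\omega=\sqrt{s'}\,t$. Using $e^x-x\le e^{x^2}$ and $x^\ell/\ell!\le e^x$ for $x\ge0$, we obtain

$$
\int\frac{(f_0-f_1)^2}\phi\le4s'\,\mathbb E\Big[\frac{|t|^\ell}{\ell!}e^{|t|}\big(e^{|t|}-|t|\big)^{s'-1}\Big]\le4s'^{\,1-\ell/2}\,\mathbb Ee^{2|\omega|+\omega^2}\le4e\,s^{1-\ell/2}\,\mathbb Ee^{2\omega^2}.
$$

The variable $\omega$ is sub-Gaussian with variance proxy $s'n^2a^4\ell^4/D\le CN^2\Lambda^5/(MDk)$. If $c$ is small, this is at most $1/8$, and then $\mathbb Ee^{2\omega^2}\le\sqrt2$. By the Cauchy–Schwarz inequality, the total variation distance for one group is at most

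$$
2s^{(2-\ell)/4}\le2(2M/k)^{-\Lambda}=2/M .
$$

The groups are independent, so the distance for the whole dataset is at most $2q/M\le0.1$.

Threshold any estimator midway between the two ranges of $I$. The two error probabilities of this test sum to at least $0.9$. After removing the two exceptional events, the probabilities that the estimator errs by more than $1/4$ sum to at least $0.8$. One of them is at least $0.4$, and so is the error probability at some configuration in that prior. ∎
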